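# Backup and Projection: A Short Proof of the Global Convergence Guarantee for Multi-agent Optimistic Soft Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent optimistic soft Q-learning (MAOSQL) is known to converge, whenever $\beta>2(N-1)\alpha/(1-\gamma)$, to a distributed policy that maximizes an optimistic, entropy-regularized objective. The existing proof passes through a second algorithm, whose analysis needs its own Bellman operator, its own contraction theorem and a policy improvement argument. This paper removes that detour. We write the update as a backup followed by a projection, and prove a one-sided comparison for each. Composed in one order, the comparisons give convergence. Composed in the other, they give optimality. The hypotheses are unchanged, and the only outside tools are Jensen's inequality and Banach's fixed point theorem. Convergence of the second algorithm becomes a corollary. Two small games show the limits of the guarantee.

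## 1 Introduction

In cooperative multi-agent reinforcement learning (co-MARL), several agents share one reward. Training may be centralized, but each agent must eventually act on its own (Kraemer & Banerjee (2016)). An agent that averages over its teammates' mistakes can undervalue the best joint action, so many algorithms evaluate teammates optimistically (Lauer & Riedmiller (2000); Wei & Luke (2016)).

One such algorithm is proposed in *Multi-agent Optimistic Soft Q-Learning: A co-MARL Algorithm with a Global Convergence Guarantee*, which we call the source paper. The guarantee in its title is its Theorem 3: the policies of MAOSQL converge, and their limit is optimal for the optimistic soft objective. The proof given there, the only one we know of, rests on two lemmas and on a convergence theorem for a value iteration scheme, MAOSVI.

In this paper, we prove that theorem from one elementary lemma. The lemma is one-sided and allows an arbitrary policy on its smaller side. The inequality that compares two iterates therefore also compares any competing policy with the limit. It shows that the largest advantage $d$ of the competitor satisfies $d\le\gamma d$, and this is the whole optimality argument. We keep the source paper's contraction modulus and its bound on ratios of softmax policies.

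Further, we recover the convergence of MAOSVI and the source paper's value error bound as corollaries. The main proof uses neither.

## 2 Preliminaries

### 2.1 The Cooperative Problem

There are $N$ agents with finite action sets $\mathcal A^n$, and $\mathcal A=\prod_n\mathcal A^n$. We write a joint action as $a=(a^n,a^{-n})$. The state space is $\mathcal S$, the transition kernel is $\mathcal P$, the reward is $r:\mathcal S\times\mathcal A\to[0,1]$, and the discount factor is $\gamma\in(0,1)$. A policy $\pi$ is *distributed* if $\pi(a|s)=\prod_n\pi^n(a^n|s)$. For any policy $\zeta$, we write $\zeta^{-n}$ for its marginal on $a^{-n}\in\mathcal A^{-n}$.

A *global table* is a bounded function $Q(s,a)$. A *local table* is a family $q=(q^n(s,a^n))_{n=1}^N$ of bounded functions. Inequalities are entrywise, and $\|\cdot\|$ is the supremum norm, under which both spaces of tables are complete. The reader may take $\mathcal S$ finite. Otherwise, all functions and policies are assumed measurable.

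### 2.2 Backups, Projections and MAOSQL

Fix $\alpha,\beta>0$. The *backup* under a distributed policy $\pi$ turns a local table into a global one. The *projection* under a reference policy $\zeta$ goes the other way:

$$
B_\pi q(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim\mathcal P(\cdot|s,a)}\,\frac1N\sum_{n=1}^N\mathbb E_{b\sim\pi^n(\cdot|s')}\Big[q^n(s',b)-\frac1\alpha\log\pi^n(b|s')\Big],
$$

$$
(L_\zeta Q)^n(s,a^n)=\frac1\beta\log\sum_{a^{-n}}\zeta^{-n}(a^{-n}|s)\,e^{\beta Q(s,a)}.
$$

The Bellman operator of the source paper is $\mathcal T_{\pi,\zeta}=B_\pi L_\zeta$. Its fixed point is the optimistic soft action-value of $\pi$.

Fix $\epsilon\in[0,1]$. A local table $q$ determines a distributed softmax policy and a strictly positive reference policy:

$$
\pi_q^n(a^n|s)=\frac{e^{\alpha q^n(s,a^n)}}{\sum_b e^{\alpha q^n(s,b)}},\qquad \zeta_q=\frac{\epsilon}{|\mathcal A|}+(1-\epsilon)\pi_q .
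$$

Taking logarithms, for every $a^n$ we have

$$
q^n(s,a^n)-\frac1\alpha\log\pi_q^n(a^n|s)=\frac1\alpha\log\sum_b e^{\alpha q^n(s,b)}. \tag{1}
$$

The right side is the source paper's $\hat V^n(s)$. Its Algorithm 2 is therefore the following iteration, with $q_t=\hat Q_t$ and $Q_t=\tilde Q_t$.

---

**Algorithm 1** MAOSQL

Initialize a local table $q_0$. For $t=0,1,\dots,T-1$, set

$$Q_{t+1}\leftarrow B_{\pi_{q_t}}q_t,\qquad q_{t+1}\leftarrow L_{\zeta_{q_t}}Q_{t+1}.$$

Output $\pi_{q_T}$.

---

### 2.3 The Existing Proof

Table 1 lists what the source paper establishes on the way to its Theorem 3, and what takes the place of each step.

| Step in the source paper | In this paper |
|---|---|
| Lagrange multiplier calculation (Lemma 1) | Jensen's inequality, inside our lemma |
| Separate contraction calculations for evaluation and for MAOSQL (Lemma 2, Theorem 3) | The same lemma, composed in two orders |
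| Optimality operator $\max_\pi\mathcal T_{\pi,\zeta}$ and its contraction (Theorem 1) | Not needed |
| Convergence of MAOSVI (Theorem 1) | Not needed |
| Policy improvement argument (Theorem 1) | The inequality $d\le\gamma d$ |

Table 1: Ingredients of the two proofs.

Our route also avoids two repairable defects. First, the policy improvement argument takes for granted that some policy is optimal at all state-action pairs at once. Second, the proof of Theorem 3 displays an equality for $|\hat{\mathcal T}\hat Q_1^n-\hat{\mathcal T}\hat Q_2^n|$ whose right side is $\beta^{-1}\log|\mathcal A^{-n}|$, rather than $0$, when $\hat Q_1=\hat Q_2$.

## 3 Proof Design

### 3.1 One-Sided Comparisons

We track upper bounds instead of distances. A backup discounts an upper bound, and does so even if the policy on the larger side is replaced by the softmax policy. A projection preserves an upper bound, up to a charge for changing the reference policy.

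**Lemma 1.** *Let $c,d\in\mathbb R$, and let $\pi$ be any distributed policy.*

*(a) If $q\le q'+d$, then $B_\pi q\le B_{\pi'}q'+\gamma d$ both for $\pi'=\pi$ and for $\pi'=\pi_{q'}$.*

*(b) If $Q\le Q'+d$ and $\zeta^{-n}\le e^{\beta c}\zeta'^{-n}$ for all $n$, then $L_\zeta Q\le L_{\zeta'}Q'+d+c$.*

Appendix A contains the proofs for this section.

### 3.2 Convergence and Optimality

MAOSQL performs a backup and then a projection, so we study it by applying (a) and then (b). Policy evaluation performs a projection and then a backup, so we study it by applying (b) and then (a). This gives Theorem 3 of the source paper, with its rate and reference policy made explicit.

**Theorem 1.** *(Convergence of MAOSQL) Suppose $\beta>\frac{2(N-1)\alpha}{1-\gamma}$, so that $\kappa=\gamma+\frac{2(N-1)\alpha}{\beta}<1$. There is a local table $q_*$ such that the following hold with $\pi_*=\pi_{q_*}$ and $\zeta_*=\zeta_{q_*}$.*

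1. *From every $q_0$, we have $\|q_t-q_*\|\le\kappa^t\|q_0-q_*\|$, and $\pi_{q_t}\to\pi_*$ uniformly.*
2. *For every distributed policy $\pi$, the equation $\mathcal T_{\pi,\zeta_*}Q=Q$ has a unique solution $Q^\pi$, and $Q^\pi\le Q^{\pi_*}$.*

### 3.3 Fixed Reference Policies

MAOSVI holds a strictly positive $\zeta$ fixed and iterates $q_t=L_\zeta Q_t$, $Q_{t+1}=B_{\pi_{q_t}}q_t$. There is then no charge for changing the reference policy, and the same proof gives Theorem 1 of the source paper.

**Corollary 1.** *(Convergence of MAOSVI) For all $\alpha,\beta>0$, the tables $Q_t$ of MAOSVI converge to a table $Q_*$. It is the largest of the fixed points of the operators $\mathcal T_{\pi,\zeta}$, and is attained by the softmax policy $\pi_*$ of $L_\zeta Q_*$.*

We can also compare $Q_*$ with the ordinary optimal action-value $Q^\circ$. Take $\mathcal S$ finite. Then $Q^\circ$ and the source paper's optimal table $Q^\infty$ at $\alpha=+\infty$ are the fixed points of

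$$
\mathcal T^\circ Q=r+\gamma\,\mathbb E_{s'}\max_{a'}Q(s',a'),\qquad
\mathcal T^\infty Q=r+\gamma\,\mathbb E_{s'}\frac1N\sum_n\max_b\,(L_\zeta Q)^n(s',b).
$$

As in the proof of the source paper's Theorem 2, let $a^\infty(s)$ maximize $Q^\infty(s,\cdot)$ and put $z=\min_s\zeta(a^\infty(s)|s)$. The next result implies part 1 of that theorem.

**Corollary 2.** *(Value Error)*

$$
-\frac{\gamma}{1-\gamma}\,\frac{\log(1/z)}{\beta}\ \le\ Q_*-Q^\circ\ \le\ \frac{\gamma}{1-\gamma}\,\frac{\log|\mathcal A|}{N\alpha}.
$$

## 4 Examples

Optimality in Theorem 1, as in the source paper's Theorem 3, refers to the optimistic soft objective. Two games show how this differs from the ordinary return. Each has one state, two agents and two actions per agent, so every backup equals $r$ plus a constant. No proof depends on this section.

### 4.1 Miscoordination Game

Let the reward be $1$ if the actions differ and $0$ otherwise. Starting from $q_0=0$, symmetry makes every policy $\pi_{q_t}$ uniform. Under the hypothesis of Theorem 1 the limit does not depend on $q_0$, so it is uniform from every start. Its expected reward per step is $1/2$, whereas the best possible is $1$.

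### 4.2 Nearly Tied Matrix Game

For a fixed $\zeta$, part 2 of the source paper's Theorem 2 bounds the loss in the action-value of $\pi_*$, which its proof takes to be the ordinary action-value. The claimed bound is

$$
\frac{\gamma}{1-\gamma}\left(\frac{|\mathcal A|^{\frac{2\gamma}{(1-\gamma)N}}\sum_n|\mathcal A^n|}{(1-\gamma)e^{\alpha\Delta'}}+\frac{2\log|\mathcal A|}{N\alpha}+\frac{\log(1/z)}{\beta}\right), \tag{2}
$$

provided that $\alpha\Delta'>\frac{2\gamma}{1-\gamma}\log|\mathcal A|$ and $\beta\Delta>\frac{1+\gamma}{1-\gamma}\log\frac1z$. Here $\Delta$ and $\Delta'$ are the gaps between the best and next best joint actions in $Q^\circ$ and $Q^\infty$. We do not reprove this separate claim, because the following game contradicts it.

Take $\gamma=\frac12$, $r(1,1)=1$, $r(2,2)=1-\eta$ and $r(1,2)=r(2,1)=0$. Let $\zeta$ be the product policy with both marginals $(\frac14,\frac34)$, and set $\alpha=30/\eta$ and $\beta=9/\eta$. Then $\Delta=\Delta'=\eta$ and $z=\frac1{16}$. The two conditions read $30>2\log4$ and $9>3\log16$, and both hold.

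Each agent's local gap $g=q^n(1)-q^n(2)$ satisfies

$$
\beta g=\log\frac{e^\beta+3}{3e^{\beta-9}+1}\ \longrightarrow\ 9-\log3\qquad(\eta\to0).
$$

In particular, for small $\eta$ the greedy policy is unique and plays $(1,1)$. Under $\pi_*$, the odds of action 2 are $e^{-\alpha g}\to u=3^{10/3}e^{-30}$. The loss equals $1-\mathbb E_{\pi_*}r$, which is at least the probability that the actions differ. That probability tends to $2u/(1+u)^2>77e^{-30}$, while (2) tends to $32e^{-30}$. Hence (2) fails for small $\eta$.

## 5 Related Work

The closest work is the source paper. The algorithm, the objective, the projection viewpoint and the main theorem come from there. So do the choice of local tables for the contraction, the softmax ratio bound and the modulus $\kappa$. Our contribution is the comparison argument that makes the analysis of MAOSVI unnecessary.

The tools are classical. Deriving contraction from monotonicity and discounting goes back to Blackwell (1965). Using these properties to compare a fixed point with the value of every policy is standard in abstract dynamic programming (Denardo (1967); Bertsekas (2022)). Our use of Jensen's inequality is the usual proof of the Gibbs variational principle, which underlies soft Q-learning (Haarnoja et al. (2017)). Asadi & Littman (2017) show that the log-mean-exp operator is nonexpansive. Geist et al. (2019) give single-agent counterparts of Corollary 1 and of the entropy term in Corollary 2.

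Exponential optimism has since appeared in other co-MARL methods. Zhang et al. (2025) derive a policy gradient theorem for risk-seeking values, Sinha et al. (2026) study risk-seeking conservative policy iteration, and Li (2026) places such updates in a common projection framework. For risk-averse agents, Zhang & Mazumdar (2026) prove contraction of a regularized Bellman operator. These works analyze updates different from Algorithm 1.

## 6 Conclusions and Future Work

We proved the convergence and optimality of MAOSQL under the original condition on $\alpha$ and $\beta$, using one comparison lemma for both conclusions. We have not determined whether that condition is sharp. Section 4.1 raises a second question: a limit that is independent of initialization inherits the symmetries of the game, so a guarantee that resolves miscoordination will need an asymmetric reference rule or several possible limits.

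## References

- *Multi-agent Optimistic Soft Q-Learning: A co-MARL Algorithm with a Global Convergence Guarantee.* Manuscript, authors not listed. (The source paper.)
- K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. ICML, 2017.
- D. P. Bertsekas. *Abstract Dynamic Programming*, 3rd edition. Athena Scientific, 2022.
- D. Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics* 36, 1965.
- E. V. Denardo. Contraction mappings in the theory underlying dynamic programming. *SIAM Review* 9, 1967.
- M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.
- T. Haarnoja, H. Tang, P. Abbeel and S. Levine. Reinforcement learning with deep energy-based policies. ICML, 2017.
- L. Kraemer and B. Banerjee. Multi-agent reinforcement learning as a rehearsal for decentralized planning. *Neurocomputing* 190, 2016.
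- M. Lauer and M. Riedmiller. An algorithm for distributed reinforcement learning in cooperative multi-agent systems. ICML, 2000.
- Z. Li. A unified perspective on cooperative multi-agent reinforcement learning. arXiv:2612.35016, 2026.
- A. Sinha, M. Geist and A. Mahajan. Risk-seeking conservative policy iteration with agent-state based policies for Dec-POMDPs with guaranteed convergence. arXiv:2604.09495, 2026.
- E. Wei and S. Luke. Lenient learning in independent-learner stochastic cooperative games. *JMLR* 17, 2016.
- R. Zhang, N. Li, A. Ozdaglar, J. Shamma and G. Zardini. Optimism as risk-seeking in multi-agent reinforcement learning. arXiv:2509.24047, 2025.
- Y. Zhang and E. Mazumdar. Provably convergent actor-critic for MARL through risk-aversion. arXiv:2602.12386, 2026.

## A Omitted Proofs in Section 3

### A.1 The Main Theorem

**Lemma 1.** *(a) If $q\le q'+d$, then $B_\pi q\le B_{\pi'}q'+\gamma d$ for $\pi'\in\{\pi,\pi_{q'}\}$. (b) If $Q\le Q'+d$ and $\zeta^{-n}\le e^{\beta c}\zeta'^{-n}$ for all $n$, then $L_\zeta Q\le L_{\zeta'}Q'+d+c$.*

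*Proof.* (a) For $\pi'=\pi$, the difference $B_\pi q-B_\pi q'$ is $\gamma$ times an average of entries of $q-q'$. For $\pi'=\pi_{q'}$, fix a state and omit it from the notation. Jensen's inequality gives

$$
\mathbb E_{b\sim\pi^n}\Big[q^n(b)-\frac1\alpha\log\pi^n(b)\Big]
=\frac1\alpha\,\mathbb E_{b\sim\pi^n}\log\frac{e^{\alpha q^n(b)}}{\pi^n(b)}
\le\frac1\alpha\log\sum_b e^{\alpha q^n(b)}
\le d+\frac1\alpha\log\sum_b e^{\alpha q'^n(b)}.
$$

By (1), the last term is the corresponding expectation in $B_{\pi_{q'}}q'$. Average over agents and next states, multiply by $\gamma$, and add $r$.

(b) Sum $\zeta^{-n}e^{\beta Q}\le e^{\beta(c+d)}\zeta'^{-n}e^{\beta Q'}$ over $a^{-n}$ and apply $\frac1\beta\log$. $\square$

**Theorem 1.** *(Convergence of MAOSQL) If $\kappa=\gamma+2(N-1)\alpha/\beta<1$, then $q_t\to q_*$ at rate $\kappa$ and $\pi_{q_t}\to\pi_*$. Each $\mathcal T_{\pi,\zeta_*}$ has a unique fixed point $Q^\pi$, and $Q^\pi\le Q^{\pi_*}$.*

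*Proof.*

**1. Convergence.** Write one iteration as $Fq=L_{\zeta_q}B_{\pi_q}q$, and let $d=\|q-q'\|$. Passing from $q'$ to $q$ changes the numerator and the denominator of each softmax probability by factors in $[e^{-\alpha d},e^{\alpha d}]$. Hence

$$
\pi_q^m\le e^{2\alpha d}\,\pi_{q'}^m,\qquad
\zeta_q^{-n}=\frac{\epsilon}{|\mathcal A^{-n}|}+(1-\epsilon)\prod_{m\ne n}\pi_q^m\ \le\ e^{2(N-1)\alpha d}\,\zeta_{q'}^{-n}. \tag{3}
$$

Applying (a) and then (b), with $c=2(N-1)\alpha d/\beta$, gives

$$Fq\le Fq'+\gamma d+c=Fq'+\kappa d.$$

Exchanging $q$ and $q'$ shows that $F$ is a $\kappa$-contraction. Banach's theorem gives its unique fixed point $q_*$ and the stated rate. The first inequality in (3), used in both directions, gives $\pi_{q_t}\to\pi_*$ uniformly.

**2. Optimality.** Put $L=L_{\zeta_*}$. Applying (b) with $c=0$ and then (a) gives

$$
Q\le Q'+d\quad\Longrightarrow\quad B_\pi LQ\le B_{\pi'}LQ'+\gamma d\qquad\text{for }\pi'\in\{\pi,\ \pi_{LQ'}\}. \tag{4}
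$$

With $\pi'=\pi$ and $d=\|Q-Q'\|$, this shows that $\mathcal T_{\pi,\zeta_*}=B_\pi L$ is a $\gamma$-contraction. So $Q^\pi$ exists and is unique.

Let $Q_*=B_{\pi_*}q_*$. Then $LQ_*=Fq_*=q_*$, so $B_{\pi_*}LQ_*=Q_*$, that is, $Q_*=Q^{\pi_*}$. Now apply (4) with $Q=Q^\pi$, $Q'=Q_*$, $\pi'=\pi_{LQ_*}=\pi_*$ and $d=\sup(Q^\pi-Q_*)$. It reads

$$Q^\pi\le Q_*+\gamma d.$$

Thus $d\le\gamma d$, and so $d\le0$. $\square$

### A.2 The Corollaries

**Corollary 1.** *(Convergence of MAOSVI)*

*Proof.* Repeat the proof of Theorem 1 with $\zeta_q\equiv\zeta$. We may now take $c=0$, so $F$ is a $\gamma$-contraction for all $\alpha,\beta$. Step 2 is unchanged. Finally, Lemma 1(a), used in both directions, gives $\|Q_{t+1}-Q_*\|\le\gamma\|q_t-q_*\|\to0$. $\square$

**Corollary 2.** *(Value Error)*

*Proof.* Each $\mathcal T\in\{\mathcal T_{\pi_*,\zeta},\mathcal T^\infty,\mathcal T^\circ\}$ turns $Q\le Q'+d$ into $\mathcal TQ\le\mathcal TQ'+\gamma d$, and so has a unique fixed point $Q_{\mathcal T}$. If $\mathcal TQ\le Q+\gamma w$ for a constant $w$, then $d=\sup(Q_{\mathcal T}-Q)$ satisfies $d\le\gamma w+\gamma d$. Therefore $Q_{\mathcal T}\le Q+\frac{\gamma w}{1-\gamma}$.

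We apply this three times, with $h=\frac{\log|\mathcal A|}{N\alpha}$ and $\ell=\frac{\log(1/z)}{\beta}$.

- We have $\mathcal T_{\pi_*,\zeta}Q^\circ\le Q^\circ+\gamma h$. Indeed, $(L_\zeta Q^\circ)^n(s,\cdot)\le\max_aQ^\circ(s,a)$, and the entropy of $\pi_*^n(\cdot|s)$ is at most $\log|\mathcal A^n|$.
- We have $\mathcal T^\infty Q_*\le Q_*$. Indeed, $\mathcal T^\infty Q_*=B_\pi q_*$ for a deterministic policy $\pi$ that is greedy for $q_*$, and Lemma 1(a) applies with $d=0$.
- We have $\mathcal T^\circ Q^\infty\le Q^\infty+\gamma\ell$. Indeed, keeping only the term of $a^\infty(s)$ in the projection gives $\max_b(L_\zeta Q^\infty)^n(s,b)\ge\max_aQ^\infty(s,a)-\ell$.

Together these give

$$
Q^\circ-\frac{\gamma\ell}{1-\gamma}\ \le\ Q^\infty\ \le\ Q_*\ \le\ Q^\circ+\frac{\gamma h}{1-\gamma}.\qquad\square
$$
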